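Claude

*Autonomous unpublished manuscript*

Research article

# On the number of component Hessians needed by truncated methods for convex finite minimax problems

**Abstract:** Truncated Newton methods for finite minimax problems evaluate all $m$ component functions but differentiate only a few. This paper studies how many differentiations can be saved in the worst case. The components are assumed to be convex with $L$-Lipschitz Hessians, a minimizer lies within distance $R$ of the initial point, and $Q=LR^3/\varepsilon$, where $\varepsilon$ is the required accuracy. Function values and the exact solution of model subproblems are not counted. A deterministic truncated method is given that uses $O((m+m^{5/7}Q^{2/7})\log^2(m+Q))$ component gradients and Hessians. Conversely, in sufficiently high dimension, every deterministic method needs $\Omega(m+m^{7/9}Q^{2/9}+m^{4/7}Q^{2/7})$ of them, for any prescribed number of value evaluations. The hard instance uses the hyperbolic smoothing function to conceal a quadratic chain from the Hessians. Hence, up to logarithms, $m+m^{5/7}Q^{2/7}$ is the smallest dimension-independent bound of the form $m+m^\alpha Q^\beta$ for deterministic methods. A polynomial gap between the two bounds remains when $Q$ is much larger than $m$.

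**Keywords:** finite minimax problems; truncated Newton method; hyperbolic smoothing; oracle complexity; lower bounds

**Mathematics Subject Classification:** 90C47, 90C25, 90C60, 65K05

## 1. Introduction

This paper is concerned with the finite minimax problem

$$\min_{x\in\mathbb R^n} f(x):=\max_{i\in I}f_i(x),\qquad I:=\{1,\dots,m\},\quad m\ge2, \tag{1.1}$$

where each $f_i$ is convex and has an $L$-Lipschitz Hessian. Let $R$ bound the distance from the initial point to a minimizer, let $\varepsilon$ be the required accuracy in the objective value, and put $Q:=LR^3/\varepsilon$.

Smoothing Newton methods replace $f$ by a smooth approximation, such as the exponential or the hyperbolic one [1]. Each iteration then needs the gradients and Hessians of all components. To lower this cost, Polak et al. [2] used active sets, Xiao and Yu [3] truncated the exponential smoothing function, and Zhao and Tang [4] truncated the hyperbolic one. The truncated methods compute every value $f_i(x)$ and differentiate only the components with $f(x)-f_i(x)\le\mu$. The savings reported in [3, 4] are experimental. This suggests the following question: *if all function values are available, and any selection rule is allowed, how many component Hessians are needed to solve (1.1)?*

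For a single convex function, the optimal number of second-order iterations is of order $Q^{2/7}$, up to logarithms [5, 6]. An untruncated method running at this rate would use $mQ^{2/7}$ component Hessians. For max-type objectives, the accelerated method of Doikov and Nesterov [7] has rate $O(k^{-3})$ and differentiates all components at each step, which corresponds to $O(mQ^{1/3})$ Hessians. The dependence on $m$ has been studied for first-order methods, both when values and gradients are counted together [8, 9] and when only an active gradient is returned [10].

The closest second-order results concern finite sums. Improving on Tsedenov and Kovalev [11] for individually convex and smooth components, Zhang et al. [12] obtained a randomized method with $\tilde O(m+m^{5/7}Q^{2/7})$ component evaluations. They also proved a matching lower bound for zero-respecting sampling methods. Neither result settles the question above. Their method averages sampled components with fixed weights, whereas the weights in (1.1) are unknown and change during the run. Their lower bound places each link of a chain in a single component, and the function values show which component this is.

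The obvious way to make the values useless is to give each component its own block of variables. This yields the lower bound $m^{4/7}Q^{2/7}$ and suggests that about $m$ Hessians should suffice until $Q\approx m^{3/2}$. We show that the true threshold for deterministic methods is $Q\approx m$.

The paper has three main results.

- A deterministic method solves (1.1) with $O((m+m^{5/7}Q^{2/7})\log^2(m+Q))$ component gradients and Hessians (Theorem 1). Apart from periodic full evaluations, it differentiates one active component per iteration. It needs no bound on the gradients or Hessians, and its convex model subproblems are assumed to be solved exactly.
- In sufficiently high dimension, every deterministic method needs $\Omega(m+m^{7/9}Q^{2/9}+m^{4/7}Q^{2/7})$ component differentiations, for any prescribed number of value evaluations (Theorem 2). Consequently, no deterministic dimension-independent bound of the form $m+m^\alpha Q^\beta$ improves on Theorem 1 by more than logarithmic factors (Corollary 1).
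- In sufficiently high dimension and for $Q/m$ above an absolute constant, randomized methods with bounded trial points need $\Omega(m^{11/13}Q^{2/13})$ differentiations if the oracle may make errors of any prescribed positive size (Theorem 3).

Thus, among such bounds, the largest saving that deterministic truncation can guarantee over $mQ^{2/7}$ is a factor $m^{2/7}$. To the best of our knowledge, neither the upper nor the lower bounds have been obtained before for (1.1). They do not determine the complexity for every pair $(m,Q)$; the remaining gap is stated in Remark 5.

Section 2 fixes the notation and the cost model. Section 3 constructs quadratic lower models. Section 4 analyzes a truncated smoothing procedure on a ball, and Section 5 derives the global method. Section 6 constructs the hard instance, Section 7 proves the lower bounds, and Section 8 concludes.

## 2. Preliminaries

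The Euclidean norm and the spectral norm are written $\|\cdot\|$, the identity matrix is $\mathbf I$, and $\mathcal B(c,r)$ is the closed ball with center $c$ and radius $r$. The active index set is $I(x):=\{i\in I\mid f_i(x)=f(x)\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides logarithmic factors.

**Assumption 1.** Each $f_i$ is convex and twice differentiable, and $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**Assumption 2.** The function $f$ has a minimizer $x^*$ with $\|x^*-x_0\|\le R$.

We write $f^*=f(x^*)$ and call $x$ an $\varepsilon$-solution if $f(x)-f^*\le\varepsilon$. Assumption 1 gives the Taylor estimates

$$\begin{aligned}
\big|f_i(x+w)-f_i(x)-\langle\nabla f_i(x),w\rangle-\tfrac12\langle\nabla^2f_i(x)w,w\rangle\big|&\le\tfrac L6\|w\|^3,\\
\|\nabla f_i(x+w)-\nabla f_i(x)-\nabla^2f_i(x)w\|&\le\tfrac L2\|w\|^2 .
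\end{aligned}\tag{2.1}$$

**Definition 1.** A *method* receives $m,n,x_0,L,R,\varepsilon$, makes a sequence of adaptively chosen calls, and outputs a point. A *value call* at $x$ returns $f_1(x),\dots,f_m(x)$. A *derivative call* at $(i,x)$ returns $\nabla f_i(x)$ and $\nabla^2f_i(x)$. The points used in calls are called *trial points*.

The cost of a method is its number of derivative calls. The model covers the methods of [3, 4] and every other rule that selects components from their values.

**Remark 1.** Suppose that an instance satisfies Assumptions 1 and 2 with constants $L_0,R_0$ and initial point $0$. Then the functions

$$x\mapsto\frac{LR^3}{L_0R_0^3}\,f_i\Big(\frac{R_0}{R}(x-x_0)\Big)$$

satisfy them with $L,R,x_0$. If $Q\ge L_0R_0^3/\varepsilon_0$, a point with error greater than $\varepsilon_0$ in the first instance corresponds to a point with error greater than $\varepsilon$ in the second. Lower bounds can therefore be proved at any convenient scale.

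We also recall the hyperbolic smoothing function [1, 4]:

$$\varphi_\tau(s)=\frac{s+\sqrt{s^2+\tau^2}}2 . \tag{2.2}$$

## 3. Quadratic lower models

In this section and the next, fix a center $c$ and a radius $r>0$, and let $\mathcal B=\mathcal B(c,r)$ and $\mathcal B'=\mathcal B(c,2r)$. For $x\in\mathcal B$ and $\mathbf H=\nabla^2f_i(x)$, define the convex quadratic

$$q_i^x(y)=f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac12\big\langle\mathbf H^2(\mathbf H+4Lr\mathbf I)^{-1}(y-x),\,y-x\big\rangle. \tag{3.1}$$

A *model* of $f_i$ is a convex combination of finitely many functions $q_i^x$ with $x\in\mathcal B$.

**Proposition 1.** *Under Assumption 1, let $q_i$ be a model of $f_i$, and let $e=f_i-q_i$. Then:*

(i) *$e\ge0$ on $\mathcal B'$;*

(ii) *$e\le10Lr^3$ on $\mathcal B$;*

(iii) *$\|\nabla e(z)\|^2\le20Lr\,e(z)$ for all $z\in\mathcal B$.*

*Proof.* (i) It suffices to treat $q_i=q_i^x$. After subtracting an affine function, we may assume that $f_i(x)=0$ and $\nabla f_i(x)=0$. For $y\in\mathcal B'$, put

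$$u=y-x,\qquad w=(\mathbf H+4Lr\mathbf I)^{-1}\mathbf Hu .$$

Since $\mathbf H$ is positive semidefinite, both $\|w\|$ and $\|u-w\|$ are at most $\|u\|\le3r$. Convexity and (2.1) give

$$\begin{aligned}
f_i(y)&\ge f_i(x+w)+\langle\nabla f_i(x+w),u-w\rangle\\
&\ge\tfrac12\langle\mathbf Hw,w\rangle+\langle\mathbf Hw,u-w\rangle-\tfrac L6\|w\|^3-\tfrac L2\|w\|^2\|u-w\|\\
&\ge\langle\mathbf Hu,w\rangle-\tfrac12\langle(\mathbf H+4Lr\mathbf I)w,w\rangle=q_i^x(y).
\end{aligned}$$

(ii) The eigenvalues of $\mathbf H-\mathbf H^2(\mathbf H+4Lr\mathbf I)^{-1}$ lie in $[0,4Lr]$. Hence, for $q_i=q_i^x$, $z\in\mathcal B$ and $y\in\mathcal B'$,

$$\begin{aligned}
e(z)&\le\tfrac L6(2r)^3+2Lr(2r)^2\le10Lr^3,\\
\|\nabla e(z)\|&\le\tfrac L2(2r)^2+4Lr(2r)=10Lr^2,\\
\|\nabla^2e(y)\|&\le3Lr+4Lr=7Lr .
\end{aligned}$$

All three bounds are preserved by convex combinations.

(iii) By the second bound, the point $y=z-\nabla e(z)/(10Lr)$ lies in $\mathcal B'$. By (i) and the third bound,

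$$0\le e(y)\le e(z)-\frac{\|\nabla e(z)\|^2}{10Lr}+\frac{7Lr}2\cdot\frac{\|\nabla e(z)\|^2}{(10Lr)^2}\le e(z)-\frac{\|\nabla e(z)\|^2}{20Lr}.\qquad\square$$

**Remark 2.** Second-order lower models were used by Doikov and Nesterov [7, 13], and (iii) plays the role of the self-bounding inequality of [12, Lemma 5.1]. The advantage of (3.1) is that it is a convex minorant whose error has curvature $O(Lr)$, however large $\mathbf H$ is.

## 4. Truncated smoothing on a ball

Let $\nu=Lr/m$ and $\pi(y)=\frac\nu2\|y-c\|^2$. For $\delta>0$ and convex functions $q=(q_1,\dots,q_m)$, define

$$\Psi_\delta(q)=\min\Big\{t+\pi(y)-\delta\sum_{i\in I}\log\big(t-q_i(y)\big)\ \Big|\ y\in\mathcal B,\ t>\max_{i\in I}q_i(y)\Big\}. \tag{4.1}$$

The minimum is attained, and it does not decrease when a $q_i$ is increased. We write $\Psi_\delta(f)$ for its value at $(f_1,\dots,f_m)$.

Now let the $q_i$ be models, and let $(z,t)$ be a minimizer in (4.1). Put

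$$s_i=t-q_i(z),\qquad\lambda_i=\frac{\delta}{s_i},\qquad\bar q=\sum_{i\in I}\lambda_iq_i,\qquad g=\nabla\bar q(z). \tag{4.2}$$

Optimality in $t$ gives $\sum_i\lambda_i=1$, and hence $\bar q(z)=t-m\delta$. Optimality in $y$ gives

$$g=\sigma(c-z),\qquad\text{where }\sigma\ge\nu,\text{ and }\sigma=\nu\text{ if }\|z-c\|<r. \tag{4.3}$$

It follows that

$$\langle g,y-z\rangle+\pi(y)\ge\pi(z)+\tfrac\nu2\|y-z\|^2,\qquad y\in\mathcal B. \tag{4.4}$$

In particular, $z$ minimizes $\bar q+\pi$ on $\mathcal B$.

**Proposition 2.** *With $\lambda$ as in (4.2), for all $\delta'>0$ and all convex functions $q'_1,\dots,q'_m$,*

$$\Psi_{\delta'}(q')\ge\min_{y\in\mathcal B}\Big\{\sum_{i\in I}\lambda_iq_i'(y)+\pi(y)\Big\}+m\delta'-\delta'\sum_{i\in I}\log\frac{\delta'}{\lambda_i}. \tag{4.5}$$

*Equality holds when $\delta'=\delta$ and $q'=q$.*

*Proof.* For $s>0$, the inequality $\log u\le u-1$ with $u=\lambda_is/\delta'$ gives

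$$-\delta'\log s\ge\delta'-\lambda_is-\delta'\log(\delta'/\lambda_i).$$

Apply this to each term of (4.1). The level variable cancels because $\sum_i\lambda_i=1$, and (4.5) follows. For $\delta'=\delta$ and $q'=q$, both sides equal $t+\pi(z)-\delta\sum_i\log s_i$. $\square$

---

**Algorithm 1** Truncated smoothing on a ball

Input: $c$, $r>0$, and $\Delta\in(0,Lr^3]$.

**Step 1.** Make a derivative call at $(i,c)$ and set $q_i=q_i^c$ for every $i\in I$. Set $j=0$ and $J=\lceil\log_2(21Lr^3/\Delta)\rceil$.

**Step 2.** Set $\delta=2^{-j}Lr^3/m$. Compute a minimizer $(z,t)$ in (4.1) and the quantities (4.2). Make a value call at $z$.

**Step 3.** If $f(z)>t+20m\delta$, choose one $i\in I(z)$, make a derivative call at $(i,z)$, replace

$$q_i\leftarrow(1-\beta)q_i+\beta q_i^z,\qquad\text{where }\beta=\frac1{1+20m\lambda_i},$$

and go to **Step 2**.

**Step 4.** If $j<J$, increase $j$ by one and go to **Step 2**. Otherwise, return $(z,g)$.

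---

**Lemma 1.** *Under Assumption 1, each replacement in Step 3 increases $\Psi_\delta(q)$ by more than $\delta/2$.*

*Proof.* Let $q$ and $q'$ be the models before and after the replacement, and let $e=f_i-q_i$. Since $i$ is active at $z$,

$$e(z)=f(z)-t+s_i>s_i+20m\delta .$$

The convex function $\sum_l\lambda_lq'_l$ has value $\bar q(z)+\lambda_i\beta e(z)$ and gradient $g+\lambda_i\beta\nabla e(z)$ at $z$. By Proposition 2, (4.4) and Proposition 1(iii),

$$\begin{aligned}
\Psi_\delta(q')-\Psi_\delta(q)&\ge\lambda_i\beta e(z)+\min_{h\in\mathbb R^n}\Big\{\lambda_i\beta\langle\nabla e(z),h\rangle+\frac\nu2\|h\|^2\Big\}\\
&\ge\lambda_i\beta e(z)\,(1-10m\lambda_i\beta)\\
&\ge\frac{\lambda_i\beta e(z)}2=\frac\delta2\cdot\frac{e(z)}{s_i+20m\delta}>\frac\delta2 .\qquad\square
\end{aligned}$$

**Remark 3.** The damped replacement of one lower model comes from dual coordinate ascent [14]. Logarithmic smoothing is used because it makes $\lambda_is_i$ the same for all $i$. A component with a very small weight has a large slack, so it can exceed the level $t$ only if its model error is correspondingly large. This is why an active component is always a good one to differentiate.

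**Lemma 2.** *Under Assumption 1, Algorithm 1 stops after $O(m\log^2(2Lr^3/\Delta))$ calls. Its output satisfies $z\in\mathcal B$ and*

(i) *$f(y)\ge f(z)+\langle g,y-z\rangle-\Delta\max\{1,\|y-z\|/r\}$ for all $y\in\mathbb R^n$;*

(ii) *$\langle g,c-z\rangle\ge r\|g\|-Lr^3/(4m)$.*

*Proof.* We call the iterations with a fixed value of $j$ a stage. By Proposition 1(i), $\Psi_\delta(q)\le\Psi_\delta(f)$ at all times. By Lemma 1, the number of replacements in a stage is therefore at most $2/\delta$ times the initial value of $\Psi_\delta(f)-\Psi_\delta(q)$.

In stage $0$, Proposition 1(ii) shows that this value is at most $10Lr^3=10m\delta$. Hence, there are at most $20m$ replacements.

Consider the end of stage $j<J$, when $f(z)\le t+20m\delta$, and let $\delta'=\delta/2$. Since $\delta'/\lambda_i\le s_i$, Proposition 2 gives

$$\Psi_{\delta'}(q)\ge t-m\delta'+\pi(z)-\delta'\sum_{i\in I}\log s_i .$$

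To bound $\Psi_{\delta'}(f)$, use the point $(z,t+21m\delta)$. Its slacks $s_i'=t+21m\delta-f_i(z)$ satisfy $s_i'\ge m\delta$. By Proposition 1(ii), they also satisfy $s_i\le s_i'+10Lr^3$. Thus, $s_i/s_i'\le1+10\cdot2^j$, and

$$\Psi_{\delta'}(f)-\Psi_{\delta'}(q)\le43m\delta'+\delta'\sum_{i\in I}\log\frac{s_i}{s_i'}\le(46+j)m\delta' .$$

Stage $j+1$ therefore has at most $2(46+j)m$ replacements. Summing over the stages gives $O(mJ^2)$ calls.

(i) On termination, $f(z)\le\bar q(z)+21m\delta\le\bar q(z)+\Delta$. If $\|y-z\|\le r$, then $y\in\mathcal B'$, and so

$$f(y)\ge\bar q(y)\ge f(z)+\langle g,y-z\rangle-\Delta .$$

If $\|y-z\|>r$, apply this inequality at $z+r(y-z)/\|y-z\|$ and use the convexity of $f$.

(ii) Let $\rho=\|z-c\|$. By (4.3), $r\|g\|-\langle g,c-z\rangle=(r-\rho)\|g\|$. This is zero if $\rho=r$. Otherwise, it equals $\nu\rho(r-\rho)\le\nu r^2/4$. $\square$

## 5. A truncated second-order method

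The global method accelerates the ball procedure. The idea is that of [5, 15], in a form that needs no search over a regularization parameter.

---

**Algorithm 2** Truncated second-order method

**Step 1.** Run Algorithm 1 with $c=x_0$, $r=R$ and $\Delta=LR^3/(8m)$. Set $x=z$ and $E=LR^3/m$.

**Step 2.** If $E\le\varepsilon$, output $x$. Otherwise, set

$$K=\Big\lceil\Big(\frac{2LR^3}{mE}\Big)^{2/7}\Big\rceil,\qquad r=\frac R{K^{3/2}},\qquad\Delta=\frac{Lr^3}{8m\sqrt K},\qquad v=x_0 .$$

**Step 3.** Repeat the following $3K$ times. Run Algorithm 1 with $c=x+(v-x)/K$ to obtain $(z,g)$.

- If $f(z)\le f(x)-E/(4K)$, set $x=z$ (a descent step).
- Otherwise, set $v\leftarrow v-Kr\,g/\|g\|$, leaving $v$ unchanged if $g=0$ (a null step).

**Step 4.** Replace $E$ by $E/2$ and go to **Step 2**.

---

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 outputs an $\varepsilon$-solution of (1.1) after*

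$$O\big((m+m^{5/7}Q^{2/7})\log^2(m+Q)\big)$$

*derivative calls and value calls.*

*Proof.* We show that $f(x)-f^*\le E$ whenever Step 2 is entered.

In Step 1, Lemma 2(ii) and $\|x^*-x_0\|\le R$ give $\langle g,x^*-z\rangle\ge-LR^3/(4m)$. Since $\|x^*-z\|\le2R$, Lemma 2(i) yields

$$f(z)-f^*\le\frac{LR^3}{4m}+2\Delta\le E .$$

Now suppose that $f(x)-f^*\le E$ before Step 3 and that $f(x)-f^*>E/2$ after it. The value $f(x)$ never increases, so the latter inequality holds throughout Step 3. Moreover, there are fewer than $2K$ descent steps. The choice of $K$ gives

$$\frac{Lr^3}{4m}\le\frac E{8K},\qquad2\Delta\sqrt K\le\frac E{8K}. \tag{5.1}$$

Consider a null step at which $\|v-x^*\|\le R$, and let $y=x+(x^*-x)/K$. Convexity and the failure of the descent test give

$$f(y)<f(x)-\frac E{2K}<f(z)-\frac E{4K}.$$

Furthermore, $c-y=(v-x^*)/K$, so that $\|y-z\|\le R/K+r\le2r\sqrt K$. By Lemma 2(i) and (5.1),

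$$\langle g,z-y\rangle>\frac E{8K}.$$

In particular, $g\ne0$. Adding Lemma 2(ii) and using (5.1) again, we obtain $\langle g,c-y\rangle>r\|g\|$, that is,

$$\langle g/\|g\|,\,v-x^*\rangle>Kr .$$

The null step therefore decreases $\|v-x^*\|^2$ by more than $K^2r^2=R^2/K$. By induction, $\|v-x^*\|\le R$ holds at every null step, and there are fewer than $K$ such steps. The total number of steps is then less than $3K$, which is a contradiction.

It remains to count the calls. Step 1 uses $O(m\log^2(2m))$ of them, and the method stops there if $Q\le m$. Otherwise, the successive values of $K$ are $\lceil2^{2l/7}\rceil$ for $1\le l\le\lceil\log_2(Q/m)\rceil$, and their sum is $O((Q/m)^{2/7})$. Each run of Algorithm 1 in Step 3 has $Lr^3/\Delta=8m\sqrt K$, so Lemma 2 bounds its cost by $O(m\log^2(m+Q))$. $\square$

**Remark 4.** Theorem 1 is a statement about oracle calls. Each value call evaluates $m$ functions, and the arithmetic needed to solve the convex problem (4.1) is not counted. As with other truncation strategies, the saving is useful when derivatives are much more expensive than values.

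## 6. Hyperbolic masking

A quadratic chain is normally useless against a second-order method, because one Hessian reveals all its links. We hide a link $(u-z)^2$ by adding a convex term that behaves like $(u+z)^2$ at the origin. The sum then looks like $2u^2+2z^2$, which shows no coupling. The added term must almost vanish at the solution, and the hyperbolic function (2.2) has this property when its smoothing parameter is treated as a variable.

Define

$$\Theta(\rho)=\begin{cases}(3+6\rho^2-\rho^4)/8,&0\le\rho\le1,\\ \rho,&\rho\ge1,\end{cases}\qquad\chi(v,y)=2\Theta\Big(\sqrt{v^2+(1+y)^2}\Big)-2(1+y),$$

and let $\psi(v,y)=\chi(v,y)-v^2$. For $y\ge0$, we have $\chi(v,y)=4\varphi_{|v|}(-1-y)$.

**Proposition 3.** *The following statements hold.*

(i) *$\chi$ is convex and non-negative, and its Hessian is Lipschitz continuous with an absolute constant $L_\chi$.*

(ii) *The value, gradient and Hessian of $\psi$ vanish at $(0,0)$.*

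(iii) *$\chi(v,y)\le v^2/(1+y)$ for $y\ge0$.*

*Proof.* (i) The function $\Theta$ is convex and nondecreasing, with $\Theta(1)=\Theta'(1)=1$ and $\Theta''(1)=0$. Hence, $\Theta(\rho)\ge\rho$, and $\chi$ is convex and non-negative. The function $\Theta(\|\cdot\|)$ on $\mathbb R^2$ is a polynomial inside the unit disc and is the norm outside it. The two pieces agree to second order on the circle, and both have bounded third derivatives on their domains. This gives the Lipschitz property.

(ii) Up to second order at the origin, $\chi$ agrees with $2\sqrt{v^2+(1+y)^2}-2(1+y)$. This function equals $v^2+O(\|(v,y)\|^3)$.

(iii) Use $\sqrt{v^2+a^2}-a\le v^2/(2a)$ with $a=1+y$. $\square$

We now construct the instance. Let $K\ge2$, $W>0$ and $\kappa=m^{-1/2}$, and write $x=(p,w_1,\dots,w_m)$ with all blocks in $\mathbb R^d$. The hidden data are:

- orthonormal vectors $a_1,\dots,a_K\in\mathbb R^d$;
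- orthonormal vectors $b_{i1},\dots,b_{iK}\in\mathbb R^d$ for each $i\in I$;
- nonempty sets $S_1,\dots,S_{K-1}\subset I$, together with $S_K=\emptyset$.

Put

$$y_k=\langle a_k,p\rangle,\qquad z_{ik}=\begin{cases}\kappa y_{k+1},&i\in S_k,\\ \langle b_{ik},w_i\rangle,&i\notin S_k.\end{cases}$$

For $1\le k\le K$, define

$$\begin{aligned}
f_i^{[k]}(x)={}&4\kappa^2\|p\|^2+2\|w_i\|^2+2\kappa^2(W^2-2Wy_1)\\
&+\sum_{j\le k}\psi(\kappa y_j+z_{ij},\,y_j)+2\sum_{j<k,\ i\notin S_j}\psi(\kappa y_{j+1},\,y_{j+1}),
\end{aligned}\tag{6.1}$$

and let $f_i=f_i^{[K]}$.

Let $p^\perp$ be the part of $p$ orthogonal to all $a_k$, and let $w_i^\perp$ be the part of $w_i$ orthogonal to those $b_{ik}$ with $i\notin S_k$. Expanding the two squared norms and using $2u^2+2z^2=(u-z)^2+(u+z)^2$, we obtain

$$\begin{aligned}
f_i(x)={}&4\kappa^2\|p^\perp\|^2+2\|w_i^\perp\|^2+2\kappa^2(W-y_1)^2+\sum_{k\le K}(\kappa y_k-z_{ik})^2\\
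&+\sum_{k\le K}\chi(\kappa y_k+z_{ik},\,y_k)+2\sum_{k<K,\ i\notin S_k}\chi(\kappa y_{k+1},\,y_{k+1}).
\end{aligned}\tag{6.2}$$

Thus, the components in $S_k$ link $y_k$ to $y_{k+1}$. Every other component links $y_k$ to a private coordinate that leads nowhere.

**Proposition 4.** *Let $\Lambda=2K$ if $|S_k|\ge m/2$ for all $k<K$, and let $\Lambda=K^2$ otherwise. Choose $W=24K\Lambda$, and set*

$$L_0=18L_\chi,\qquad R_0=3\sqrt K\,W,\qquad\varepsilon_0=\frac{\kappa^2W^2}{4\Lambda}.$$

*Then:*

(i) *Assumptions 1 and 2 hold with $L_0$, $R_0$ and $x_0=0$;*

(ii) *$f(x)-f^*>\varepsilon_0$ whenever $|y_K|\le W/4$;*

(iii) *$L_0R_0^3/\varepsilon_0=C_0mK^{5/2}\Lambda^2$, where $C_0=2592L_0$;*

(iv) *if $y_j=z_{ij}=0$ at $x$ for all $j>k$, then $f_i$ and $f_i^{[k]}$ have the same value, gradient and Hessian at $x$.*

*Proof.* All terms of (6.2) are convex and non-negative. The terms that are not quadratic have the form $\omega_l\chi(\mathbf B_lx)$, with $\omega_l\in\{1,2\}$ and linear maps $\mathbf B_l$. Since $\kappa\le1$ and the coordinates are orthonormal,

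$$\|\mathbf B_l\|\le2,\qquad\sum_l\omega_l\|\mathbf B_lh\|^2\le9\|h\|^2 .$$

Consequently,

$$\big|\langle(\nabla^2f_i(x)-\nabla^2f_i(x'))h,h\rangle\big|\le\sum_l\omega_lL_\chi\|\mathbf B_l(x-x')\|\,\|\mathbf B_lh\|^2\le L_0\|x-x'\|\,\|h\|^2,$$

which proves Assumption 1.

Consider the point with $y_k=W$ and $z_{ik}=\kappa W$ for all $i,k$, and with $p^\perp=w_i^\perp=0$. The quadratic terms of (6.2) vanish there. By Proposition 3(iii), the value of $f$ at this point is at most

$$4K\kappa^2W+2K\kappa^2W=\varepsilon_0. \tag{6.3}$$

Next, we claim that

$$f(x)\ge\kappa^2(W-y_j)^2/\Lambda\qquad\text{for all }x\text{ and all }j\le K. \tag{6.4}$$

Put $y_0=W$. If $|S_k|\ge m/2$ for all $k<K$, averaging (6.2) over $i$ gives

$$f(x)\ge\frac{\kappa^2}2\sum_{k=0}^{K-1}(y_k-y_{k+1})^2,$$

and (6.4) follows from the Cauchy–Schwarz inequality. In the other case, every $S_k$ with $k<K$ is still nonempty. Thus, $f(x)\ge\kappa^2\max_{0\le k<K}(y_k-y_{k+1})^2$, and (6.4) follows from the triangle inequality.

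On the set $\{f\le\varepsilon_0\}$, which is nonempty by (6.3), inequality (6.4) gives $|y_j|\le3W/2$ for all $j$. Together with (6.2), this implies

$$\|p\|^2\le\tfrac94KW^2+\frac{W^2}{16\Lambda}\le3KW^2$$

and

$$\|w_i\|^2\le\|w_i^\perp\|^2+2\sum_k(\kappa y_k-z_{ik})^2+2\kappa^2\sum_ky_k^2\le2\varepsilon_0+\tfrac92\kappa^2KW^2\le5\kappa^2KW^2 .$$

Since $m\kappa^2=1$, we obtain $\|x\|^2\le8KW^2$ on this set. A minimizer therefore exists and has norm at most $R_0$. This proves (i).

If $|y_K|\le W/4$, then (6.4) gives $f(x)\ge9\varepsilon_0/4$, and (ii) follows from (6.3). Statement (iii) is a substitution. For (iv), every term of $f_i-f_i^{[k]}$ is a multiple of $\psi$ composed with a linear map that vanishes at $x$, so Proposition 3(ii) applies. $\square$

## 7. Lower bounds

The proofs use the resisting-oracle technique of Nemirovski and Yudin [16]. Placing the next direction in the half of the components not yet examined follows Woodworth and Srebro [17], and the cubic chain in Case 2 is that of [6]. The new ingredient is Proposition 4, which keeps the links hidden from the values of all components and from the Hessians.

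**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix $m\ge2$, $L,R,\varepsilon>0$ and $T\in\mathbb N$, and let $n$ be sufficiently large in terms of $m$, $Q$ and $T$. Suppose that a deterministic method makes at most $T$ calls and outputs an $\varepsilon$-solution for every instance on $\mathbb R^n$ satisfying Assumptions 1 and 2. Then, on some such instance, it makes at least*

$$c_0\big(m+m^{7/9}Q^{2/9}+m^{4/7}Q^{2/7}\big)$$

*derivative calls.*

*Proof.* We bound the three terms separately, with $x_0=0$ and $x=(p,w_1,\dots,w_m)$. Any remaining coordinates are ignored. The output is treated as one more trial point.

The hidden vectors are chosen during the run. Each is a unit vector orthogonal to the earlier vectors of its family and to the corresponding block of all trial points so far, including the current one. Vectors still undetermined when the method stops are chosen by the same rule. This is possible if $d\ge T+K+1$, where $K$ is the size of a family.

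**Case 1.** *The term $m$.* Let $f_m=0$ and

$$f_i(x)=2\varepsilon\big(1-\sqrt m\,\langle b_i,w_i\rangle/R\big),\qquad i<m,$$

where $b_i$ is chosen at the first derivative call for $i$. Before that call, the value $2\varepsilon$ is reported for $f_i$. Both assumptions hold, and $f^*=0$. If some $i<m$ is never differentiated, the output has $f\ge2\varepsilon$. Hence, at least $m-1$ derivative calls are needed.

**Case 2.** *The term $m^{4/7}Q^{2/7}$.* For $K\ge1$, let

$$f_i(x)=\sum_{k=1}^K|u_{i,k-1}-u_{ik}|^3,\qquad u_{i0}=1,\quad u_{ik}=\langle b_{ik},w_i\rangle .$$

The Hessians are $36$-Lipschitz, $f^*=0$, and there is a minimizer of norm $\sqrt{mK}$.

Choose $b_{ik}$ at the $k$th derivative call for $i$. The coordinates belonging to vectors not yet chosen are zero at the current trial point. Since $|\cdot|^3$ vanishes to second order at zero, no answer depends on those vectors.

After fewer than $mK$ derivative calls, some $u_{iK}$ is zero at the output. Jensen's inequality then gives $f\ge K^{-2}$ there. By Remark 1 with $\varepsilon_0=1/(2K^2)$, at least $mK$ derivative calls are needed whenever $Q\ge72m^{3/2}K^{7/2}$. Take the largest such $K$. If there is none, then $m^{4/7}Q^{2/7}=O(m)$, and Case 1 suffices.

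**Case 3.** *The term $m^{7/9}Q^{2/9}$.* Let $K$ be the largest integer with $4C_0mK^{9/2}\le Q$. If $K<2$, Case 1 again suffices. Otherwise, use the instance (6.1) with $\Lambda=2K$, rescaled by Remark 1 and Proposition 4(iii).

Choose $a_1$ arbitrarily. The oracle works in phases $k=1,\dots,K-1$. At the start of phase $k$, the vectors $a_1,\dots,a_k$, the sets $S_j$ with $j<k$, and the vectors $b_{ij}$ with $j<k$ and $i\notin S_j$ have been fixed. Let $D_k$ be the set of components differentiated so far in phase $k$. The oracle follows three rules.

- A value call is answered with the values $f_i^{[k]}(x)$. Here, $z_{ik}$ is taken to be $\langle b_{ik},w_i\rangle$ for $i\in D_k$ and $0$ for $i\notin D_k$.
- At a derivative call for $i\notin D_k$, the index $i$ is added to $D_k$ and $b_{ik}$ is chosen. Every derivative call is answered with the derivatives of $f_i^{[k]}$, where $z_{ik}=\langle b_{ik},w_i\rangle$.
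- Once $|D_k|=\lfloor m/2\rfloor$, the current call is answered and the phase ends. The oracle sets $S_k=I\setminus D_k$ and chooses $a_{k+1}$.

Suppose that the method makes fewer than $(K-1)\lfloor m/2\rfloor$ derivative calls. Then it stops before phase $K-1$ ends. Complete the remaining phases with arbitrary derivative calls at the output, and fix all remaining vectors. This defines an instance with $|S_k|\ge m/2$ for all $k<K$.

We check that the answers are correct for this instance. Let $x$ be a trial point of phase $k$. For $j>k$, the vectors $a_j$ and $b_{ij}$ were chosen after $x$, so $y_j=z_{ij}=0$ at $x$. By Proposition 4(iv), $f_i$ may be replaced by $f_i^{[k]}$. If $i$ belonged to $D_k$ at the time, then $i\notin S_k$, and the formula used for $z_{ik}$ was correct. If it did not, then $z_{ik}$ is either $\kappa y_{k+1}$ or an inner product with a vector chosen later. In both cases, $z_{ik}=0$ at $x$, as the oracle assumed.

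The method therefore has the same run on the completed instance. Since $a_K$ was chosen after the output, $y_K=0$ there. By Proposition 4(ii), the output is not an $\varepsilon$-solution. Hence, at least

$$(K-1)\lfloor m/2\rfloor=\Omega\big(m(Q/m)^{2/9}\big)$$

derivative calls are needed.

The maximum of the three bounds is at least one third of their sum. $\square$

**Corollary 1.** *Suppose that a deterministic method finds an $\varepsilon$-solution under Assumptions 1 and 2 in every dimension, with a total number of calls bounded in terms of $m$ and $Q$. Suppose also that, for fixed exponents $\alpha$ and $\beta$, it makes $\tilde O(m+m^\alpha Q^\beta)$ derivative calls for all $m\ge2$ and $Q\ge1$. Then*

$$\beta\ge\frac27\qquad\text{and}\qquad\alpha+\beta\ge1 .$$

*Consequently, $m+m^\alpha Q^\beta\ge\frac12(m+m^{5/7}Q^{2/7})$ for all such $m$ and $Q$.*

*Proof.* Fixing $m$ and letting $Q\to\infty$ in Theorem 2 gives $\beta\ge2/7$. Next, take $Q=m^{1+\eta}$ with $\eta>0$. The lower bound is then $\Omega(m^{1+2\eta/9})$, so

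$$\alpha+\beta(1+\eta)\ge1+2\eta/9 .$$

Letting $\eta\to0$ gives $\alpha+\beta\ge1$.

If $Q\le m$, then $m^{5/7}Q^{2/7}\le m$. If $Q\ge m$, then $m^\alpha Q^\beta=m^{\alpha+\beta}(Q/m)^\beta\ge m(Q/m)^{2/7}$. $\square$

**Remark 5.** For $Q=m^\gamma$ with fixed $\gamma$, Theorems 1 and 2 show that, in high dimension, $\tilde O(m)$ derivative calls suffice for a deterministic method if and only if $\gamma\le1$. For $Q\ge m$, the ratio of the upper bound to the lower bound is of order $\min\{(Q/m)^{4/63},m^{1/7}\}$, apart from the logarithmic factor. We do not close this gap. In particular, Corollary 1 does not exclude a better bound consisting of more than two terms.

The proof of Theorem 2 relies on exact orthogonality, which a randomized method can avoid. The next result shows that the threshold $Q\approx m$ cannot be passed by a randomized method that tolerates small errors. An oracle is called *$\eta$-accurate* if every returned value, gradient and Hessian is within $\eta$ of the true one in norm. Its answers may depend on earlier calls.

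**Theorem 3.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $Q\ge C_1m$, fix $T\in\mathbb N$ and $\rho,\eta>0$, and let $n$ be sufficiently large. Consider a randomized method that makes at most $T$ calls, of which at most $c_1m^{11/13}Q^{2/13}$ are derivative calls, and whose trial points and output lie in $\mathcal B(x_0,\rho)$. Then there are an instance satisfying Assumptions 1 and 2 and an $\eta$-accurate oracle for which the output fails to be an $\varepsilon$-solution with probability at least $1/2$.*

*Proof.* Let $K$ be the largest integer with $C_0mK^{13/2}\le Q$. Choose $C_1$ so that $K\ge2$, and choose $c_1$ so that the number of derivative calls is at most $(K-1)m/20$. Use (6.1) with $\Lambda=K^2$ and $S_k=\{i_k\}$ for $k<K$. The proof of Proposition 4 with this $\Lambda$ only requires these sets to be nonempty. Rescaling by Remark 1 changes $\rho$ and $\eta$ by factors independent of $n$.

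Draw the indices $i_k$ and the $m+1$ orthonormal families independently and uniformly at random. Consider the following simulated oracle. Initially, only $a_1$ is *released*. In phase $k$, calls are answered from $f_i^{[k]}$, and in value calls $z_{ik}$ is replaced by $0$ for components not yet differentiated in that phase. A derivative call for $i\ne i_k$ releases $b_{ik}$. A derivative call for $i_k$ releases $a_{k+1}$ and all $b_{ik}$, and ends the phase. If phase $K-1$ ends, the simulation is stopped.

The answers in phase $k$ do not depend on $i_k$ until that component is differentiated. Hence, phase $k$ is completed with at most $m/10$ derivative calls with probability at most $1/10$. To complete all $K-1$ phases within its budget, the method must complete at least half of them this quickly. By Markov's inequality, this has probability at most $1/5$.

Conditional on the history, an unreleased vector is uniformly distributed on the unit sphere orthogonal to the released vectors of its family. Its inner product with the corresponding block of the next trial point, or of the output, has second moment at most $\rho^2/(d-K)$. Fix $\eta'>0$. By Chebyshev's inequality and a union bound, for large $d$ all these inner products are at most $\eta'$ in absolute value, with probability at least $9/10$.

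On this event, every term omitted from an answer is a multiple of $\psi$ at an argument of size $O(\eta')$. Every coordinate replaced by zero is at most $\eta'$ in absolute value. There are at most $2K$ such terms in each component, and all arguments are bounded independently of $d$. Since $\psi$ is twice continuously differentiable, Proposition 3(ii) shows that all answers are $\eta$-accurate if $\eta'$ is small enough, independently of $d$. We also require $\eta'\le W/4$.

Define the actual oracle to follow the simulation until it stops or would make an error greater than $\eta$, and to answer exactly from then on. This oracle is $\eta$-accurate. With probability at least $1-1/5-1/10$, it agrees with the simulation throughout, $a_K$ is never released, and $|y_K|\le W/4$ at the output. By Proposition 4(ii), the method then fails. Averaging over the random data gives a fixed instance with the required failure probability. $\square$

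## 8. Conclusion

For convex finite minimax problems with Lipschitz Hessians, selecting components by their values gives a provable saving. A deterministic method that differentiates one active component at a time, apart from periodic full evaluations, needs $\tilde O(m+m^{5/7}Q^{2/7})$ component Hessians. Among dimension-independent bounds of the form $m+m^\alpha Q^\beta$, no deterministic selection rule does better beyond logarithmic factors. The obstruction is a quadratic chain masked by the hyperbolic smoothing function, and it already appears at $Q\approx m$, well before the threshold $m^{3/2}$ suggested by independent components.

Two questions remain open here. The first is the exact deterministic complexity when $Q$ is much larger than $m$. The second is whether a randomized method can use exact function values to pass the threshold $Q\approx m$.
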